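# WHICH POPULATIONS ARE HARD TO COUNT? MOMENT DETERMINACY AND THE DISTINCT ELEMENTS PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For small fixed $\epsilon$, estimating the number of distinct elements of a length-$n$ sequence to within $\epsilon n$ takes $\Theta(n/\log n)$ queries in the worst case. We ask which inputs are responsible. Fix the distribution $X$ of the number of times an element occurs, let $n$ grow, and count the queries made on the resulting input by an algorithm that must be correct on *all* inputs. We prove that a polynomial saving is possible for every $\epsilon$ if and only if $X$ has finite moments and no other distribution on the positive integers has all its moments proportional to those of $X$. A truncated moment problem gives the exact exponent. For regular tails there is a phase transition at $\Pr[X=a]\approx e^{-\sqrt a}$. Lighter tails need $\Theta(n^{1-1/k})$ queries, and we find how $k$ grows as $\epsilon\to0$. Heavier tails, including all Zipf and lognormal laws of finite mean, need about $2\ln(1/\epsilon)\,n/\ln n$ queries. This matches the worst case, including the leading constant.

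**Key words.** distinct elements problem, instance complexity, moment problem, Krein condition, Laguerre polynomials

**AMS subject classifications.** 68Q17, 68W20, 44A60

## 1. Introduction.

In DISTINCT-ELEMENTS, an algorithm queries a sequence of $n$ colored balls and must estimate the number of colors to within $\epsilon n$. The *frequency variable* of an input is the number of balls of a uniformly chosen color. We study the following question.

> *For which frequency variables $X$ can an algorithm that is correct on every input stop early when the input happens to follow $X$?*

Raskhodnikova, Ron, Shpilka, and Smith [RRSS09] proved a worst-case lower bound of $n^{1-o(1)}$. They built two frequency variables with different means and many *proportional moments*: the ratio $\mathsf E[X^j]/\mathsf E[Y^j]$ is the same for $j=1,\dots,k$. The worst case is now well understood. Valiant and Valiant [VV11] identified the scale $n/\log n$, and Wu and Yang [WY18] obtained $\Theta(\frac n{\log n}\log\frac1\epsilon)$ for small $\epsilon$. Polyanskiy and Wu [PW19] showed that sampling a fraction $p\le\frac12$ of the balls gives normalized error $n^{-p/(2-2p)}$, up to logarithmic factors.

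These lower bounds use specially designed inputs that change with $n$. They say nothing about a given population, such as one following Fisher's log-series or the lognormal law, the two classical models of species abundance.

**1.1. A characterization and a phase transition.** We show that, among variables with finite moments, proportional moments are the only obstacle to a polynomial saving. Variables with an infinite moment always need $n^{1-o(1)}$ queries for small $\epsilon$. For standard tails we get the following complexities. Here $n\to\infty$ first, and $\epsilon$ is small and outside a countable set.

| $\ln(1/\Pr[X=a])$ | Examples | Queries |
|---|---|---|
| $\Theta(a^\beta)$, $\frac12<\beta\le1$ | geometric, log-series | $\Theta(n^{1-1/k})$, $k=\Theta\big((\ln\frac1\epsilon)^{\beta/(2\beta-1)}\big)$ |
| $\Theta(\sqrt a)$ | the critical tail | $\Theta(n^{1-1/k})$, $k=e^{\Theta(\sqrt{\ln(1/\epsilon)})}$ |
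| $O(a^\beta)$, $\beta<\frac12$ | Zipf, lognormal | $(\tau+o(1))\frac n{\ln n}$, $\tau\sim2\ln\frac1\epsilon$ |

No input needs more than $(2\ln\frac2\epsilon+o(1))\frac n{\ln n}$ queries. Thus each fixed population in the last row is asymptotically a worst case. The construction of [RRSS09] lies strictly between the two regimes: its limit has complexity $ne^{-\Theta(\sqrt{\ln n})}$.

**1.2. Techniques.**

*What a sample reveals.* About $n^{1-1/k}$ queries reveal $k$ moments of the input. We prove a continuous analogue: $\tau n/\ln n$ queries reveal its *Laguerre transform* on $[0,\tau]$, and for heavy tails they reveal nothing more. In both cases it remains to find how far the number of colors can vary while the revealed data stay fixed. We bound this range from below with an infinite convolution of the kind used by Ingham [Ing34], and from above with Bang's method for quasi-analytic functions [Ban53].

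*Ideas from earlier work.* Section 4 uses the Poisson approximation and the Vandermonde construction of [RRSS09]. The use of generating functions that are small near $1$, their dilation, and the appearance of Laguerre polynomials come from [PSW17, PW19, JPW20]. Putting $p=\tau/\ln n$ in the rate of [PW19] already suggests the constant 2, and our worst-case upper bound is in substance theirs. Their logarithmic factors leave the lower bound open for constant $\epsilon$. We compare histograms through a central limit theorem, following [VV11].

Moment bounds on the number of species go back to Harris [Har59]; see also [ML07]. The threshold $e^{-\sqrt a}$ is familiar from the Krein and Carleman conditions for the classical moment problem [Akh65]. Favaro and Naulet [FN21] estimate unseen species under a power-law tail, but there the tail is a promise to the estimator. To our knowledge, the link between determinacy and query complexity is new, as are the tight bounds for fixed populations.

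## 2. Main results.

A *profile* is a probability vector $u=(u_0,u_1,\dots)$ with mean at most 1. Profiles form a compact subset of $\ell_1$. Colors have names in $[n]$, and in the profile of an input, $u_a$ is the fraction of names that occur exactly $a$ times. This profile has mean 1, and the input has $n(1-u_0)$ colors.

Throughout, $X$ is a positive integer random variable with finite mean. Its profile $m$ is given by $m_a=\Pr[X=a]/\mathsf E[X]$ for $a\ge1$. As in [RRSS09], $D_X$ denotes any input of length $n$ that has $\lfloor nm_a\rfloor$ colors of multiplicity $a$ for each $a\ge2$, and whose remaining balls are singletons. By dominated convergence, its profile tends to $m$, and so does each moment that is finite for $m$.

An algorithm is *$\epsilon$-correct* if on every input, with probability at least $2/3$, it outputs the number of colors to within $\epsilon n$. Let $Q_X(n,\epsilon)$ be the least $q$ such that some $\epsilon$-correct algorithm, on every $D_X$, halts within $q$ queries with probability at least $9/10$. Queries may be adaptive, and computation is free. We fix $X$ and $\epsilon\in(0,\frac12)$, and asymptotics in $n$ may depend on both.

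For a summable sequence $u$, write
$$\mu_j(u)=\sum_a u_aa^j,\qquad \Lambda_u(t)=\sum_au_aL_a(t),\qquad\text{where } L_a(t)=\sum_j\binom aj\frac{(-t)^j}{j!}.$$
Two frequency variables have $k$ proportional moments exactly when their profiles share $\mu_1,\dots,\mu_k$. We use two widths.

- If $\mathsf E[X^k]<\infty$, then $w_k$ is the length of the range of $v_0$ over profiles $v$ with $\mu_j(v)=\mu_j(m)$ for $1\le j\le k$. Note that $w_1=1$.
- For $\tau>0$, $W_\tau$ is the length of the range of $v_0$ over profiles $v$ with $\Lambda_v=\Lambda_m$ on $[0,\tau]$.

Call $X$ *determinate* if all its moments are finite and no other law on the positive integers has all its moments proportional to them.

THEOREM 2.1 (characterization).

1. *If $\mathsf E[X^k]<\infty$ and $w_k<2\epsilon<w_{k-1}$, then $Q_X(n,\epsilon)=\Theta(n^{1-1/k})$.*
2. *If $X$ is determinate, then for every $\epsilon$ there is $\delta>0$ with $Q_X(n,\epsilon)=O(n^{1-\delta})$. Otherwise, $Q_X(n,\epsilon)=n^{1-o(1)}$ for all sufficiently small $\epsilon$.*

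For example, if $X\equiv2$, then $w_2=\frac12$ and $w_3=0$. The complexity jumps from $\sqrt n$ to $n^{2/3}$ at $\epsilon=\frac14$.

THEOREM 2.2 (the leading constant).

1. *If $W_\tau<2\epsilon$, then $Q_X(n,\epsilon)\le(\tau+o(1))\frac n{\ln n}$. Moreover, some $\epsilon$-correct algorithm halts on every input within $(2\ln\frac2\epsilon+o(1))\frac n{\ln n}$ queries with probability at least $9/10$.*
2. *Suppose that $X$ has full support and $\ln(1/\Pr[X=a])=o(\sqrt a)$. If $W_\tau>2\epsilon$, then $Q_X(n,\epsilon)\ge(\tau-o(1))\frac n{\ln n}$. For all but countably many $\epsilon$,*
$$\lim_{n\to\infty}Q_X(n,\epsilon)\,\frac{\ln n}n=\inf\{\tau>0:W_\tau<2\epsilon\}.$$

For a positive nondecreasing function $\omega$ and $1\le k\le\infty$, define the *truncated Krein sum*
$$K_k=\sum_{a\ge1}\min\{\omega(a),k\}\,a^{-3/2}.$$

THEOREM 2.3 (phase transition).

1. *If $\Pr[X=a]\ge e^{-\omega(a)}$ for all $a\ge1$ and $K_\infty<\infty$, then $W_\tau\ge e^{-\tau/2-O(\sqrt\tau)}$ for $\tau\ge1$. Hence, for a constant $C_X$, every $\epsilon$, and all large $n$,*
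$$Q_X(n,\epsilon)\ge\Big(2\ln\tfrac1\epsilon-C_X\sqrt{\ln\tfrac1\epsilon}\Big)\frac n{\ln n}.$$
2. *Suppose that $\ln(1/\Pr[X=a])=\Theta(\omega(a))$ for all $a\ge1$, where $\omega(a)/a^{1/4}$ is nondecreasing, $\omega(a)=O(a)$, and $K_\infty=\infty$. Then $\ln(1/w_k)=\Theta(K_k^2)$ as $k\to\infty$.*

For $\omega(a)=a^\beta$ we have $K_k=\Theta(k^{1-1/(2\beta)})$ if $\beta>\frac12$, and $K_k=\Theta(\ln k)$ if $\beta=\frac12$. The table in section 1.1 follows.

Finally, fix an integer $b\ge5$ and let $\pi_i=\prod_{l=1}^i(b^l-1)^{-1}$. Let $X_b$ take the value $b^i$, for even $i\ge0$, with probability proportional to $\pi_i$. This is the limit of the variable $\hat X$ of [RRSS09, Theorem 4.5] as the number of matched moments grows.

THEOREM 2.4. *For all sufficiently small $\epsilon$, $Q_{X_b}(n,\epsilon)=ne^{-\Theta(\sqrt{\ln n})}$.*

Section 3 proves the upper bounds of Theorems 2.1 and 2.2 with one algorithm that does not know $X$. Sections 4 and 5 prove the lower bounds. Sections 6 and 7 prove Theorems 2.3 and 2.4. Standard facts are in Appendix A.

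## 3. An algorithm that stops early.

Give each position an independent uniform label in $[0,1]$. The *sample at rate $p$* consists of the positions with label at most $p$. A name of multiplicity $a$ occurs in it $J\sim\mathrm{Bin}(a,p)$ times, independently of the other names. The *histogram* of the sample lists, for each $j\ge1$, the number of names with $J=j$.

A *test* consists of a rate $p$, a statistic $Z$ of the sample at that rate, and a number $\delta>0$. A profile $v$ of a length-$n$ input *passes* the test if $|Z-\mathsf E_vZ|\le\sqrt{\mathsf{Var}_vZ/\delta}$. We use two families of tests. The sums below run over all $n$ names.

- *Moment test $(j,i)$*, for integers $j\ge2$ and $i\ge1$. Here $p=2^in^{-1/j}$, $Z=\frac1{np^j}\sum\binom Jj$, and $\delta=2^{-j}i^{-2}/40$.
- *Laguerre test $(t,\theta)$*, for rationals $0<t<\theta$. Here $p=\theta/\ln n$ and $Z=\frac1n\sum L_J(t/p)$. The values of $\delta$ are independent of $n$ and sum to $1/40$.

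Fix an enumeration of all tests. The algorithm takes those of the first $n$ tests that have rate at most 1, and runs them in order of increasing rate. Suppose that at some point the profiles that have passed every test so far form a nonempty set whose values $1-v_0$ lie in an interval of length $2\epsilon$. The algorithm then outputs $n$ times the midpoint. If this never happens, it reads the whole input.

By Chebyshev's inequality, the true profile passes all tests with probability at least $19/20$. So the algorithm is $\epsilon$-correct. In the analysis we assume that this event holds. It suffices to bound the rate at which the algorithm stops, because when $pn\to\infty$ the sample has size $(1+o(1))pn$ with probability $1-o(1)$.

CLAIM 3.1. *Let $k\ge2$ and $\mathsf E[X^k]<\infty$. Suppose that profiles $v^{(r)}$ converge to $v$ and that $\mu_j(v^{(r)})\to\mu_j(m)$ for $j\le k$. Then $v$ is a limit of profiles whose first $k$ moments equal those of $m$.*

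*Proof.* The $k$th moments are bounded, so $\mu_j(v)=\mu_j(m)$ for $j<k$. By Fatou's lemma, $\mu_k(v)\le\mu_k(m)$. Assume $v\ne m$. Since Vandermonde matrices are invertible, $v$ and $m$ differ at $k$ or more positive integers. For $\eta\in(0,1)$, the profile $v'=(1-\eta)v+\eta m$ is therefore positive at some positive integers $x_1<\dots<x_{k-1}$.

Let $z=\mu_k(m)-\mu_k(v')\ge0$. For a large integer $A$, let $P(x)=x(x-A)\prod_l(x-x_l)$. Add mass $z/P'(y)$ to $v'$ at each root $y$ of $P$. The sum $\sum_yy^j/P'(y)$ is $0$ for $0\le j<k$ and $1$ for $j=k$, so all $k$ moments now match. The mass added at $A$ is nonnegative, and all added masses tend to 0 as $A\to\infty$. Let $A\to\infty$ and then $\eta\to0$. □

LEMMA 3.2. *If $\mathsf E[X^k]<\infty$ and $w_k<2\epsilon$, then on $D_X$ the algorithm stops at rate $O(n^{-1/k})$.*

*Proof.* In test $(j,i)$, the mean of $Z$ is $\beta_j(v)=\sum_av_a\binom aj$. Consider a name of multiplicity $a\ge j$ and let $y=\binom ajp^j$, so that $(ap)^j\le j^jy$. Counting intersecting pairs of $j$-sets gives
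$$\mathsf{Var}\tbinom Jj\le y\sum_{l=1}^j\tbinom jl(ap)^{j-l}=O_j\big(y+y^{2-1/j}\big).$$
The values $y$ sum to $2^{ij}\beta_j(v)$. Hence $\mathsf{Var}_vZ=O_j\big(2^{-i}(1+\beta_j(v))^2\big)$. If both $v$ and the true profile $u$ pass, then
$$|\beta_j(v)-\beta_j(u)|\le O_j(i2^{-i/2})\,\big(2+\beta_j(u)+\beta_j(v)\big).$$
Take $i$ to be a large constant and $n$ large. Then every profile passing tests $(2,i),\dots,(k,i)$ has its first $k$ moments as close as we wish to those of $m$. By compactness and Claim 3.1, the values $v_0$ of these profiles lie in an interval of length $2\epsilon$. All these tests have rate at most $2^in^{-1/k}$. □

*Proof of Theorem 2.2(1).* By Claim A.1(1,3), test $(t,\theta)$ has mean $\Lambda_v(t)$ and variance at most $e^{t/p}/n=n^{t/\theta-1}=o(1)$.

Fix a rational $\theta$. Suppose that for infinitely many $n$ the algorithm can fail to stop by rate $\theta/\ln n$. For each such $n$, two surviving profiles differ by more than $2\epsilon$ in coordinate 0. Pass to a subsequence along which they converge to $v$ and $v'$, and the true profiles converge to $u$. Then $|v_0-v_0'|\ge2\epsilon$. Also $\Lambda_v=\Lambda_{v'}=\Lambda_u$ at all rationals in $(0,\theta)$, and by continuity on $[0,\theta]$.

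On $D_X$ we have $u=m$, so this is impossible if $\theta\ge\tau$ and $W_\tau<2\epsilon$. On arbitrary inputs, Claim A.1(1,4) gives
$$|v_0-v'_0|=\Big|\int_\theta^\infty(\Lambda_v-\Lambda_{v'})(t)\,e^{-t}dt\Big|\le4e^{-\theta/2},$$
so it is impossible if $\theta>2\ln\frac2\epsilon$. □

## 4. Indistinguishability from proportional moments.

All our lower bounds use the next lemma. The reduction to histograms follows [BKS01, RRSS09].

LEMMA 4.1. *Let $D'$ and $D''$ be inputs of length $n$ whose numbers of colors differ by more than $2\epsilon n$. Suppose that the rate-$p$ histogram of each is within statistical difference $1/25$ of that of $D_X$. If $\Pr[\mathrm{Bin}(n,p)<q]\le1/100$, then $Q_X(n,\epsilon)>q$.*

*Proof.* Permute the positions and the names at random, run an $\epsilon$-correct algorithm, and cut it off after $q$ distinct queries. It sees balls drawn without replacement, under random names. This view can be generated from the rate-$p$ histogram, conditioned on the sample having at least $q$ balls. That event has the same probability for all inputs. So the outcome on $D_X$ is within $1/20$ of the outcome on each of $D'$ and $D''$.

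Every output is wrong for $D'$ or for $D''$. Hence the algorithm halts in time on $D_X$ with probability at most $2(\frac13+\frac1{20})<\frac9{10}$. □

A *perturbation of order $k\ge1$* is a finitely supported sequence $(f_a)_{a\ge1}$ with $f_a\ge-m_a$ and $\mu_1(f)=\dots=\mu_k(f)=0$. It satisfies $\sum a|f_a|\le2$. Let $w_k^\circ$ be the length of the range of $\sum f_a$ over all such $f$. This makes sense even when $X$ has infinite moments.

LEMMA 4.2. *Let $f$ be a perturbation of order $k-1$ supported on $[A]$. There is an input of length $n$ with $n\sum f_a+O(A^2)$ more colors than $D_X$ whose histogram, at any rate $p\le\frac1{4A}$, is within $O(A^2p+n(2Ap)^k)$ of that of $D_X$. The implied constants are absolute.*

*Proof.* For each $a$, remove $\lfloor nf_a^-\rfloor$ colors of multiplicity $a$. Use the freed balls, as long as they last, to form $\lfloor nf_a^+\rfloor$ colors of each multiplicity $a$. Make the leftover balls singletons. The net change at multiplicity $a$ is $nf_a+e_a$, where $\sum a|e_a|=O(A^2)$.

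The untouched colors contribute the same independent summand to both histograms. By Claim A.2(1), the contributions of the removed colors and of the added colors are each within $A^2p$ of a vector of independent Poisson variables with the same means. Put
$$P_a(j)=\Pr[\mathrm{Bin}(a,p)=j]=\sum_{l\ge j}(-1)^{l-j}\tbinom lj\tbinom alp^l.$$
Since $\sum_af_a\binom al=0$ for $1\le l<k$, the two mean vectors have $\ell_1$-distance at most
$$p\sum_a a|e_a|+2n\sum_{l\ge k}(2Ap)^l.$$
Claim A.2(2) completes the proof. □

Apply Lemmas 4.1 and 4.2 with $p=\gamma n^{-1/k}$ for a small constant $\gamma$ and $q=\lfloor pn/2\rfloor$. This gives
$$w^\circ_{k-1}>2\epsilon\quad\Longrightarrow\quad Q_X(n,\epsilon)=\Omega(n^{1-1/k}).\tag{1}$$

*Proof of Theorem 2.1(1).* By Lemma 3.2 and (1), it suffices to show that $w_k^\circ\ge w_k$ whenever $\mathsf E[X^k]<\infty$. Let $v$ match $k$ moments of $m$, and let $f=(1-\eta)(v-m)$ on the positive integers. If $f$ has finite support, it is a perturbation. Otherwise, choose $k$ points of its support; $m+f$ is positive at these points. Truncate $f$ at a large $A$, and restore its $k$ moments by adjusting it at the chosen points. The adjustments tend to 0 as $A\to\infty$, so the result is a perturbation. Let $A\to\infty$ and then $\eta\to0$. □

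*Proof of Theorem 2.1(2).* Suppose that $X$ is determinate. If $v^{(k)}$ matches $k$ moments of $m$ for each $k$, then every limit point of this sequence matches all moments, and so equals $m$. Thus $w_k\to0$, and Lemma 3.2 applies.

Now suppose that $X$ is not determinate. By (1), it suffices to prove that $\inf_kw_k^\circ>0$.

*Case 1: all moments are finite.* Some profile $v\ne m$ has the same moments as $m$. Let $r\ge0$ be the least integer for which the numbers $f_a=(v_a-m_a)a^{-r}$, $a\ge1$, have a nonzero sum. It exists because the first nonzero term dominates as $r\to\infty$. By the matching moments and the minimality of $r$, we have $\mu_j(f)=0$ for all $j\ge1$. Also $f_a\ge-m_a$. Hence $w_k^\circ\ge w_k\ge|\sum f_a|$ for all $k$.

*Case 2: some moment is infinite.* For some $C$, we have $m_a\ge a^{-C}$ for infinitely many $a$. Among these choose $x_0,x_1,\dots$ with $x_{i+1}\ge4x_i^2$. By Lagrange interpolation at 0, the weights
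$$\lambda_i=\prod_{0\le l\le k,\ l\ne i}\frac{x_l}{x_l-x_i}\qquad(0\le i\le k)\tag{2}$$
satisfy $\sum\lambda_i=1$ and $\sum\lambda_ix_i^j=0$ for $1\le j\le k$. The factors with $l>i$ have product in $[1,2]$. Each factor with $l<i$ has absolute value at most $x_i^{-1/2}$. Thus $|\lambda_i|\le2x_i^{-i/2}$, which is at most $2m_{x_i}$ once $i\ge2C$. For some $\eta>0$ independent of $k$, setting $f_{x_i}=\eta\lambda_i$ therefore gives a perturbation of order $k$. So $w_k^\circ\ge\eta$. □

## 5. Indistinguishability from the Laguerre transform.

LEMMA 5.1. *Let $X$ be as in Theorem 2.2(2), and let $v$ be a profile with $\Lambda_v=\Lambda_m$ on $[0,\tau]$. Fix $0<\theta<\tau$ and $0<\gamma<1$. There are inputs of length $n$ whose profiles satisfy $u_0\to m_0+(1-\gamma)(v_0-m_0)$ and whose histograms at rate $p=\theta/\ln n$ are within $o(1)$ of that of $D_X$.*

*Proof.* We modify $D_X$ so that the mean and covariance of the histogram barely change. We then show that the untouched colors supply enough noise to hide the change. Below, $\tilde O$ hides powers of $\ln n$.

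*A small generating function.* Let $f=(1-\gamma)(v-m)$ and $F(w)=\sum_{a\ge0}f_aw^a$. For $\operatorname{Re}\zeta>\frac12$, Claim A.1(4) gives
$$F(1-1/\zeta)=\zeta\int_\tau^\infty\Lambda_f(t)e^{-\zeta t}dt.$$
Since $|\Lambda_f(t)|\le2e^{t/2}$, it follows that
$$|F(1-p\xi)|=O\big(n^{-(\tau/\theta)\operatorname{Re}(1/\xi)}\big)\tag{3}$$
uniformly for $\xi$ in any compact subset of the open right half-plane.

Choose $\eta\in(0,1)$ and $\delta\in(0,\frac14)$ with $\tau/\theta\ge(2+\eta)(\frac12+\delta)$, and put $r=1-\eta p$. Let $|z|,|z'|\le1$. We apply (3) three times.

- We have $r(1-p+pz)=1-p\xi$ with $\xi=\eta+1-z+O(p)$, so $\operatorname{Re}(1/\xi)\ge\frac1{2+\eta}-O(p)$.
- We have $r(1-p+pz)(1-p+pz')=1-p\xi$ with $\xi=\eta+2-z-z'+O(p)$, so $\operatorname{Re}(1/\xi)\ge\frac1{4+\eta}-O(p)$.
- On the circle $|\xi-\eta|=\eta/2$, we have $\operatorname{Re}(1/\xi)\ge\frac1{2+\eta}$.

Note that $n^{O(p)}=O(1)$. Cauchy's estimates for the coefficients of $z^j$ and $z^iz'^j$, and for $F'(r)$, give
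$$\begin{aligned}\sum_af_ar^aP_a(j)&=O(n^{-1/2-\delta}),\\ \sum_af_ar^aP_a(i)P_a(j)&=O(n^{-1/4}),\\ \sum_aaf_ar^a&=\tilde O(n^{-1/2-\delta}).\end{aligned}\tag{4}$$

*Construction.* Let $A=\lceil\ln n/(\eta p)\rceil=O(\ln^2n)$, so that $r^A\le1/n$. For $1\le a\le A$, change the number of colors of multiplicity $a$ in $D_X$ by $nf_ar^a$, rounded toward zero. Then add or delete singletons to restore the length to $n$. By the last line of (4), this involves $\tilde O(n^{1/2-\delta})$ singletons.

These changes are possible for large $n$, because $f_a\ge-(1-\gamma)m_a$ and $m_1>0$. At least $\gamma nm_a-1$ colors of each multiplicity $a\ge2$ remain untouched. The net change at multiplicity $a\ge1$ is $nf_ar^a+e_a$, where $\sum|e_a|=\tilde O(n^{1/2-\delta})$. By dominated convergence, $u_0\to m_0+f_0$.

Since $Ap=O(\ln n)$, there is $d=O(\ln n)$ such that, with probability $1-o(1)$, no removed or added color is sampled more than $d$ times. Let $Y,Y'\in\mathbb Z^d$ be the contributions of the removed and the added colors to the first $d$ histogram entries. One color of multiplicity $a$ contributes mean $P_a(j)$ and covariance $\mathbf 1_{i=j}P_a(j)-P_a(i)P_a(j)$. By (4), the means of $Y$ and $Y'$ differ entrywise by $\tilde O(n^{1/2-\delta})$, and their covariances by $O(n^{3/4})$.

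*Noise.* For $1\le j\le d$, let $a_j=\lceil j/p\rceil=O(\ln^2n)$. The tail assumption gives $m_{a_j}=n^{-o(1)}$, uniformly in $j$. The value $j$ is a mode of $\mathrm{Bin}(a_j,p)$, so $P_{a_j}(j)\ge1/(a_j+1)$. Also,
$$\frac{P_{a_j}(j)}{P_{a_j}(j-1)}=\frac{(a_j-j+1)p}{j(1-p)}\in[1,2].$$
Call an untouched color of multiplicity $a_j$ *free* if it is sampled $j-1$ or $j$ times. Condition on the set of free colors and on the counts of all other untouched colors. By Chernoff bounds, with probability $1-o(1)$ there are $n^{1-o(1)}$ free colors for every $j$.

The free colors remain independent, and each takes either of its two counts with probability at least $1/3$. Let $V\in\mathbb Z^d$ be their contribution to the histogram. For a unit vector $x\in\mathbb R^d$, with the convention $x_0=0$,
$$\mathsf{Var}\langle x,V\rangle\ge n^{1-o(1)}\sum_{j=1}^d(x_j-x_{j-1})^2\ge n^{1-o(1)}/d^2.$$
So all eigenvalues of the covariances of $V+Y$ and $V+Y'$ are at least $\sigma^2=n^{1-o(1)}$. By Claim A.2(3), each vector is within $o(1)$ of a rounded Gaussian. By Claim A.2(4), the two Gaussians are within $\tilde O(n^{1/2-\delta}/\sigma+n^{3/4}/\sigma^2)=o(1)$ of each other. □

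*Proof of Theorem 2.2(2).* If $W_\tau>2\epsilon$, take two profiles that witness this. Apply Lemma 5.1 to each, with $\gamma$ small. Lemma 4.1 gives $Q_X(n,\epsilon)\ge(1-\gamma)\theta n/\ln n$ for large $n$. Let $\gamma\to0$ and $\theta\to\tau$.

The function $W$ is nonincreasing. So the upper and lower bounds coincide unless $W$ equals $2\epsilon$ on an interval of positive length, which happens for at most countably many $\epsilon$. □

## 6. Proof of the phase transition (Theorem 2.3).

We first construct rapidly decaying sequences whose Laguerre transforms vanish near 0.

LEMMA 6.1. *Let $B_1,B_2,\dots$ be a finite or infinite list of at least three positive numbers with $S=\sum B_i^{-1/2}<\infty$. Let $\tau>0$ and $T=(\sqrt\tau+3S)^2$. There is a real sequence $(f_a)_{a\ge0}$ such that $\Lambda_f=0$ on $[0,\tau]$,*
$$f_0\ge e^{-T/2-S\sqrt T},\qquad\text{and}\qquad|f_a|\le G(a):=\prod_i\min\big\{1,\sqrt{B_i/a}\big\}\quad\text{for }a\ge1.$$
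*If $\sum a^k|f_a|<\infty$, then $\sum f_a=\mu_1(f)=\dots=\mu_k(f)=0$.*

*Proof.* Put $\gamma_i=\sqrt{8T/B_i}$, so that $\sum\gamma_i\le3S\sqrt T\le T-\tau$. Let $h$ be the density of $\tau+\sum\gamma_iU_i$, where the $U_i$ are independent and uniform on $[0,1]$. It is continuous and supported on $[\tau,T]$. Define
$$g_a=\int h(t)L_a(t)e^{-t/2}dt.$$
Then $|g_a|\le1$ and $g_0\ge e^{-T/2}$.

We claim that $|g_a|\le e^{S\sqrt T}G(a)$. This is clear if $G(a)=1$. It also holds for $a<T$, because $1/G(a)\le e^{S\sqrt a}$. So assume that $a\ge T$ and $G(a)<1$.

Write $\sigma=\max\{0,-\operatorname{Re}s\}$. The Laplace transform $H$ of $h$ satisfies
$$H(s)=e^{-\tau s}\prod_i\frac{1-e^{-\gamma_is}}{\gamma_is},\qquad|H(s)|\le e^{T\sigma}G(2T|s|^2).$$
By Claim A.1(5),
$$g_a=\frac1{2\pi \mathrm i}\oint H(s)\Big(\frac{s+1/2}{s-1/2}\Big)^a\frac{ds}{s-1/2}.$$
Let $R=\sqrt{a/(2T)}$. Move the contour to the left half of the circle $|s|=R$ together with the two imaginary rays $|s|\ge R$. This is allowed because the integrand is $O(|s|^{-2})$ at infinity in the right half-plane.

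On the new contour, $|s-\frac12|\ge|s|$. The $a$th power in the integrand has modulus 1 on the rays. On the half circle its modulus is
$$\Big(\frac{R^2+1/4-\sigma}{R^2+1/4+\sigma}\Big)^{a/2}\le e^{-a\sigma/(R^2+1/4)}\le e^{-T\sigma}.$$
Since $G(a)<1$, we have $G(2Ty^2)\le G(a)R/y$ for $y\ge R$. Hence $|g_a|\le\frac{\pi+2}{2\pi}G(a)$, which proves the claim.

As $G(a)=O(a^{-3/2})$, the series $\sum g_aL_a(t)e^{-t/2}$ converges uniformly. By Claim A.1(2), its sum is $h$. So $f=e^{-S\sqrt T}g$ has the required properties. The last assertion follows by differentiating $\Lambda_f$ termwise at 0, using Claim A.1(1). □

Multiplying $\omega$ by a constant changes $K_k$ by at most a constant factor, so we rescale $\omega$ freely. Let
$$A_i=\min\{a:\omega(a)\ge i\},\qquad S_k=\sum_{i\le k}A_i^{-1/2}.$$
Since $A^{-1/2}=\Theta(\sum_{a\ge A}a^{-3/2})$, exchanging sums gives $1+S_k=\Theta(1+K_k)$. We also use the fact that a sequence with total mass 1, mean 1, and nonnegative entries for $a\ge1$ is a profile.

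*Proof of Theorem 2.3(1).* Rescale so that $m_a\ge e^{-\omega(a)}$ for $a\ge1$. Apply Lemma 6.1 with $B_i=A_i/e^2$ for all $i\ge1$. Then $S$ is a finite constant. Each factor of $G(a)$ with $i\le\omega(a)$ is at most $1/e$, so $G(a)\le e\,m_a$. Thus $m+f/e$ is a profile, and
$$W_\tau\ge f_0/e\ge e^{-\tau/2-O(\sqrt\tau)}.$$
Monotonicity and $K_\infty<\infty$ force $\omega(a)=o(\sqrt a)$. So Theorem 2.2(2) gives the query bound. □

*Proof of Theorem 2.3(2).* The hypotheses imply
$$A_j=\Omega(j)\qquad\text{and}\qquad A_j\le2(j/i)^4A_i\quad\text{for }i\le j.\tag{5}$$
Below, $C$ denotes constants independent of $j$ and $k$.

*Lower bound on $w_k$.* Rescale so that $m_a\ge e^{-\omega(a)}$. Choose an integer $\ell$ with $k\le\ell=O(k)$ such that $A:=A_\ell\ge k+2$. Apply Lemma 6.1 with $\tau=1$ to the list consisting of $A_i/e^2$ for $i\le\ell$ and $Mk$ further copies of $A/e^2$. Here $M\ge6$ is a large integer constant. Then $S\le e(1+M)S_\ell=O(S_k)$, and
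$$|f_a|\le e\,m_a\quad(1\le a<A),\qquad|f_a|\le e^{-\ell-Mk}(A/a)^{Mk/2}\quad(a\ge A).$$
In particular, the moments of $f$ of orders $0,\dots,k$ vanish.

It remains to remove the tail of $f$. Take the nodes $\Delta,2\Delta,\dots,(k+1)\Delta$, where $\Delta=\lfloor\frac{A-1}{k+1}\rfloor$. They are below $A$, so $m$ is at least $e^{-\ell}$ at each of them. At a point $a\ge A$, their Lagrange basis polynomials have absolute value at most $(2a/\Delta)^k/k!\le(Ca/A)^k$.

Move each mass $f_a$ with $a\ge A$ to the nodes, using these polynomials as weights. This preserves $f_0$ and the moments of orders $0,\dots,k$. Each node receives, in absolute value, at most
$$e^{-\ell-Mk}C^k\sum_{a\ge A}(A/a)^2\le2A\,C^ke^{-Mk}e^{-\ell}\le e^{-\ell}.$$
The last step holds for large $M$ because $A=O(k^4)$. The resulting sequence $\tilde f$ satisfies $|\tilde f_a|\le4m_a$ for $a\ge1$. So $m+\tilde f/4$ is a profile, and $w_k\ge f_0/4\ge e^{-O(S_k^2)}$.

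*Upper bound on $w_k$.* Now rescale so that $m_a\le e^{-\omega(a)}$. For $a\ge A_j$ we have $\omega(a)\ge j(a/A_j)^{1/4}$, and so $m_aa^j\le(CA_j)^j(A_j/a)^2$. Summing over $a$ and using $A_j=O(j^4)$ gives $\mu_j(m)\le(CA_j)^j$. By (5), $A_j^j\le(2e^4)^jA_1\cdots A_j$. Therefore
$$\sqrt{\mu_j(m)}\le M_j:=\rho_1\cdots\rho_j,\qquad\text{where }\rho_i=C\sqrt{A_i}\text{ and }M_0=1.$$

Let $v$ match $k$ moments of $m$, and put
$$g(t)=\tfrac12\sum_{a\ge0}(v_a-m_a)\cos(t\sqrt a).$$
For $0\le j\le k$, we have $g^{(j)}(0)=0$, and $|g^{(j)}|\le M_j$ by the Cauchy–Schwarz inequality.

Following Bang, say that $t$ has *level $q$* if $|g^{(j)}(t)|\le e^{j-q}M_j$ for all $j\le k$. The condition is automatic for $j\ge q$, and the point 0 has level $k$. Suppose that $t$ has level $q\in[k]$ and that $|h|\le1/(e\rho_q)$. For $j<q$, Taylor's theorem gives
$$|g^{(j)}(t+h)|\le\sum_{l=0}^{q-j}e^{j+l-q}M_{j+l}\frac{|h|^l}{l!}\le e^{j-q}M_j\,e^{e\rho_q|h|}\le e^{j-q+1}M_j.$$
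So $t+h$ has level $q-1$. By iteration, $|g(t)|\le e^{-q}$ whenever $|t|\le(S_k-S_q)/(eC)$.

By (5), $S_q=O(\sqrt q)$. Take $q=\lfloor c_1S_k^2\rfloor$ with $c_1$ so small that $S_q\le S_k/2$. Then, for a constant $c_2>0$,
$$|g(t)|\le e^{-q}\quad\text{for }|t|\le c_2S_k.\tag{6}$$

To isolate the term $a=0$, let $N=\lfloor c_3S_k^2\rfloor$ for a small $c_3>0$. Put $\lambda=e/\sqrt N$ and
$$\Phi(x)=\Big(\frac{\sin\lambda x}{\lambda x}\Big)^{2N+2}\prod_{i=1}^N\Big(1-\frac{x^2}i\Big).$$
Then $\Phi(0)=1$, and $\Phi(\sqrt a)=0$ for $a\in[N]$. For integers $a>N$,
$$|\Phi(\sqrt a)|\le(\lambda^2a)^{-N}(ea/N)^N=e^{-N}.$$
For real $x$, the product in $\Phi$ has absolute value at most $e^N(1+x^2/N)^N$. Hence $|\Phi(x)|\le(2e)^N(\frac{\sin\lambda x}{\lambda x})^2$, and $\int|\Phi|\le(2e)^N\pi/\lambda$.

The function $\Phi$ is even and entire, of exponential type $(2N+2)\lambda$. This is at most $c_2S_k$ for small $c_3$. By the Paley–Wiener theorem, $\Phi(x)=\int\varphi(t)\cos(tx)\,dt$, where $\varphi$ is supported on $|t|\le(2N+2)\lambda$ and $|\varphi|\le\frac1{2\pi}\int|\Phi|$. Thus $\int|\varphi|\le(2N+2)(2e)^N$.

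Finally, $\sum_a(v_a-m_a)\Phi(\sqrt a)=2\int\varphi g$. So (6) yields
$$|v_0-m_0|\le2e^{-N}+2(2N+2)(2e)^Ne^{-q}=e^{-\Omega(S_k^2)},$$
provided that $c_3$ is small compared with $c_1$. □

## 7. A population of intermediate difficulty.

*Proof of Theorem 2.4. Lower bound.* Use the weights (2) with $x_i=b^i$. Then $(-1)^i\lambda_i\in[\pi_i,2\pi_i]$. Hence, for some $\eta>0$ independent of $k$, setting $f_{x_i}=-\eta\lambda_i$ gives a perturbation of order $k$ with sum $-\eta$.

Take $k=\lceil\sqrt{\ln n}\rceil$, $A=b^k$, and $p=b^{-3k}$. The statistical difference in Lemma 4.2 is $o(1)$, and the number of colors drops by $(\eta-o(1))n$. For $\epsilon<\eta/2$, Lemma 4.1 with $D''=D_{X_b}$ gives a lower bound of $pn/2=ne^{-O(\sqrt{\ln n})}$.

*Upper bound.* Let $d=\lfloor\gamma\sqrt{\ln n}\rfloor$ for a small $\gamma>0$, and let $p=b^{-d}$. Define
$$R^+(a)=(1-p)^a\prod_{i=0}^{2d}(1-a/b^i)^2,\qquad R^-(a)=(1-a)R^+(a).$$
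Every profile satisfies
$$\sum_a u_aR^-(a)\le u_0\le\sum_a u_aR^+(a).$$
The gap between these bounds is $\sum au_aR^+(a)$. In $D_{X_b}$ all multiplicities are powers of $b$, so the gap is at most $\max_{a\ge b^{2d}}a^{4d+2}e^{-\sqrt a}=o(1)$.

Each of $R^\pm$ has the form $\Pi(a)(1-p)^a$ for a polynomial $\Pi$ of degree at most $D=4d+3$. Write $\Pi(a)=\sum_{l\le D}\alpha_l\binom al$. The $\alpha_l$ are forward differences at 0, so $|\alpha_l|\le(2D)^D$. Moreover,
$$\Pi(a)(1-p)^a=\sum_{l\le D}\alpha_l\Big(\frac{1-p}p\Big)^lP_a(l).$$
The coefficients of the $P_a(l)$ have absolute value $e^{O(d^2)}$, which is at most $n^{1/4}$ for small $\gamma$. On every input, the rate-$p$ histogram therefore gives unbiased estimates of both bounds, each with variance at most $n^{-1/2}$.

If the two estimates are within $\epsilon/2$ of each other, use either one as the estimate of $u_0$. Otherwise, read the whole input. For large $n$ this algorithm is $\epsilon$-correct. On $D_{X_b}$ it halts within $2pn=ne^{-\Omega(\sqrt{\ln n})}$ queries with probability $1-o(1)$. □

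## Appendix A. Laguerre polynomials and statistical difference.

CLAIM A.1. *The following hold for $t\ge0$.*

1. *The $j$th derivative satisfies $|L_a^{(j)}(t)|\le\binom aje^{t/2}$ and $L_a^{(j)}(0)=(-1)^j\binom aj$.*
2. *The functions $L_a(t)e^{-t/2}$ form an orthonormal basis of $L^2(0,\infty)$.*
3. *If $J\sim\mathrm{Bin}(a,p)$, then $\mathsf E[L_J(t/p)]=L_a(t)$.*
4. *For $\operatorname{Re}\zeta>0$, $\int_0^\infty L_a(t)e^{-\zeta t}dt=(1-1/\zeta)^a/\zeta$.*
5. *$L_a(t)e^{-t/2}$ is the residue of $e^{-ts}(s+\frac12)^a(s-\frac12)^{-a-1}$ at $s=\frac12$.*

*Proof.* Item 2 and the case $j=0$ of item 1 are classical [Sze75]. The bound for $j\ge1$ follows by induction from $L_a'=-\sum_{i<a}L_i$. The rest follows termwise from the definition of $L_a$, using $\mathsf E\binom Jj=\binom ajp^j$ for item 3. □

CLAIM A.2. *The following bounds hold in statistical difference.*

1. *The contribution of any number of colors of multiplicity $a$ to the rate-$p$ histogram is within $ap$ of a vector of independent Poisson variables with the same means.*
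2. *Two vectors of independent Poisson variables differ by at most the $\ell_1$-distance between their means.*
3. *Consider a sum of independent random vectors, each of which is always either zero or a standard basis vector of $\mathbb R^d$. Suppose its covariance has least eigenvalue $\sigma^2$. Then it is within $O(d^{7/2}\sigma^{-1/10})$ of the Gaussian with the same mean and covariance, rounded to $\mathbb Z^d$.*
4. *If $\Sigma,\Sigma'\succeq\sigma^2I$, then $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\mu',\Sigma')$ are within $O(\|\mu-\mu'\|_2/\sigma+\|\Sigma-\Sigma'\|_F/\sigma^2)$.*

Items 1 and 2 follow from [RRSS09, proof of Claim 5.11 and Claim A.2]. Item 3 is [DDKT16, Theorem 1], which builds on [VV11]. Item 4 follows from Pinsker's inequality.
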